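\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\mbf{\mathbf}
\def\mbbr{\mathbb R}
\def\rmi{{\rm i}}
\def\spa{{\rm span}}
\def\cA{\mathcal A}\def\cF{\mathcal F}\def\cN{\mathcal N}
\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cV{\mathcal V}
\def\bA{\mbf A}\def\bb{\mbf b}\def\bx{\mbf x}\def\bI{\mbf I}
\def\bG{\mbf G}\def\bH{\mbf H}\def\bS{\mbf S}\def\bW{\mbf W}
\def\bu{\mbf u}\def\bv{\mbf v}\def\br{\mbf r}
\def\alt#1{\langle #1\rangle}

\title{On orthogonal short recurrences for nearly symmetric linear systems: the convergence curve of USYMQR and a two-sided Faber--Manteuffel theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
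The method USYMQR of Saunders, Simon, and Yip solves nonsymmetric systems $\bA\bx=\bb$ by three-term recurrences and reduces to MINRES when $\bA$ is symmetric. We ask how much of the speed of MINRES survives a small loss of symmetry. We work in exact arithmetic, with both starting vectors equal to $\bb$, and consider real matrices with condition number at most $\kappa$ ($\kappa\geq2$) and numerical range in the sector $|\arg z|\leq\theta$ ($0<\theta<\pi/2$). We determine the worst-case residual of USYMQR at every step up to an absolute constant factor. The worst-case number of steps for a tolerance $e^{-L}\leq1/2$ is of order $\sqrt\kappa L+\kappa L^2/(L+D)$, where $D=\log\cot(\theta/2)$. At a fixed tolerance, the order $\sqrt\kappa$ therefore survives only if $\theta$ is exponentially small in $\sqrt\kappa$. We then prove a Faber--Manteuffel theorem for all processes that orthonormalize a fixed sequence of polynomials in $\bA$ and $\bA^\top$ applied to $\bb$. If the projected matrices of such a process are always banded, then it generates a block Krylov space of $\bA^\top\bA$. It follows that, for fixed $\theta$ and tolerance, every such process needs $\Omega(\kappa)$ products in the worst case, and none has a better worst-case asymptotic convergence factor per product than LSQR.
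\end{abstract}

\section{Introduction}

We study Krylov subspace methods for a real linear system
$$\bA\bx=\bb,\qquad \bA=\bH+\bS,\qquad \bH^\top=\bH,\qquad \bS^\top=-\bS,$$
in which $\bH$ is positive definite. For $\kappa\geq2$ and $0<\theta<\pi/2$, let $\cA(\kappa,\theta)$ be the set of all such matrices, of any order, with
$$\|\bA\|_2\|\bA^{-1}\|_2\leq\kappa,\qquad \|\bH^{-1/2}\bS\bH^{-1/2}\|_2\leq\tan\theta .$$
The second quantity is the measure of asymmetry that governs Widlund's method \cite{widlund}. Its bound says that the numerical range of $\bA$ lies in the sector $|\arg z|\leq\theta$. At a fixed tolerance, MINRES \cite{minres} needs $O(\sqrt\kappa)$ steps if $\bS=\mbf 0$, and LSQR \cite{lsqr} needs $O(\kappa)$ steps for any $\bS$.

By the theorem of Faber and Manteuffel \cite{fm}, see also \cite{ls}, the Arnoldi process has a short recurrence only for very special matrices, essentially the symmetric and the shifted skew-symmetric ones. Products with $\bA^\top$ remove this restriction. Golub--Kahan bidiagonalization \cite{gk} and Saunders--Simon--Yip tridiagonalization \cite{ssy} both give orthonormal bases by short recurrences for every matrix. The second process, and its minimum residual method USYMQR, reduce to the Lanczos process and MINRES for symmetric $\bA$. The hope behind them was that a nearly symmetric system would cost little more than a symmetric one; see \cite{ssy,talk}. Greif et al.\ \cite{greif} related the Lanczos and Golub--Kahan processes for skew-symmetric matrices. Du et al.\ \cite{du} related all three processes for shifted skew-symmetric matrices, and showed that USYMQR then coincides with the Lanczos-based minimum residual method S$^3$MR.

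These equivalences require exact structure. Without it, the standard guarantee is that $2k$ steps of USYMQR are at least as good as $k$ steps of LSQR, however small $\theta$ may be. This leaves two questions. How does USYMQR pass from the speed of MINRES to that of the normal equations? And can some other orthogonal short recurrence do better?

Our contributions are the following.
\begin{enumerate}
\item[(i)] We find an explicit function $\Phi$ such that the worst-case relative residual of USYMQR on $\cA(\kappa,\theta)$ at step $k$ is $e^{-\Phi(k)}$, up to a constant factor independent of $k$, $\kappa$, and $\theta$ (Theorem \ref{main}). This gives the iteration count in the abstract. In the limit of large $\kappa$, the rescaled graph of $\Phi$ is an arc of a cycloid followed by its tangent line. The worst-case exponents of USYMQR and LSQR cross exactly at the residual level $\tan(\theta/2)$.
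\item[(ii)] For a Gaussian right-hand side and a matrix satisfying a stable rank condition, we show that USYMQR behaves with high probability like MINRES on an explicit symmetric \emph{indefinite} problem (Theorem \ref{random}). As a consequence, large periodic convection--diffusion matrices follow the worst-case curve up to factors polynomial in $k$ and $\kappa$.
\item[(iii)] Among the processes that orthonormalize a fixed sequence of polynomials in $\bA$ and $\bA^\top$ applied to $\bb$, we characterize those whose projected matrices are always banded (Theorem \ref{twosided}). Golub--Kahan is the only bidiagonal one. Saunders--Simon--Yip is the only tridiagonal one whose first search vector is $\bb$.
\item[(iv)] We prove that every banded process of this kind needs $\Omega(\kappa)$ products on $\cA(\kappa,\theta)$, for each fixed $\theta>0$ and tolerance at most $1/2$ (Theorem \ref{nogo}). The constant depends on the process and on $\theta$.
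\end{enumerate}
For small $\theta$, the systems in $\cA(\kappa,\theta)$ can be solved by other means with $O(\sqrt\kappa\log\kappa)$ products (Remark \ref{easy}). Thus (iv) measures the price of an orthogonal short recurrence.

Section 2 collects preliminaries. Section 3 treats USYMQR, and section 4 treats general processes. Section 5 works out an example, and section 6 concludes. A discretization lemma is proved in the appendix.

{\it Related research}. The closest convergence analysis that we know is that of Huhtanen and Per\"am\"aki \cite{hp}. They bound the residuals of the complex symmetric method CSYM through approximation by functions $u(|\lambda|^2)+\lambda v(|\lambda|^2)$. The same functions occur here when $\bA$ is normal. Du and Fan \cite{dufan} give upper bounds for TriCG and TriMR, which apply the Saunders--Simon--Yip process to quasi-definite systems. Reichel and Ye \cite{ry} exploit the choice of the second starting vector. Elsner and Ikramov \cite{ei} use products with both a normal matrix and its adjoint to reach a condensed form. None of these works gives the dependence of USYMQR on the asymmetry.

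Derezi\'nski, Epperly, and Meyer \cite{dem} prove that any algorithm needs $\Omega(\kappa\log(1/\varepsilon))$ products on general matrices. No such bound holds on $\cA(\kappa,\theta)$ for small $\theta$. Chen et al.\ \cite{angle} study normal matrices with spectrum in a sector, for methods that do not use $\bA^\top$. Our use of potential theory follows \cite{dtt,st}.

{\it Notation}. Arithmetic is exact and the initial approximation is zero. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $a\asymp b$ means $cb\leq a\leq Cb$. We put
$$\delta=\tan(\theta/2),\qquad D=\log(1/\delta).$$
The set of real polynomials $P$ with $\deg P\leq k$ and $P(0)=1$ is $\Pi_k$, and $T_k$ is the Chebyshev polynomial. Let $\cF$ be the algebra of real polynomials in two noncommuting letters $X$ and $Y$. For $f\in\cF$ we write $f[\bA]=f(\bA,\bA^\top)$. The involution $f\mapsto f^*$ reverses words and exchanges $X$ and $Y$, so that $f^*[\bA]=f[\bA]^\top$.

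\section{Preliminaries}

\subsection{Saunders--Simon--Yip tridiagonalization}

Algorithm 1 states the process with both starting vectors equal to $\bb$. The scalars $\alpha_k$ and $\beta_k$ normalize $\bv_k$ and $\bu_k$, and the process stops if one of them vanishes.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1}: Saunders--Simon--Yip tridiagonalization\\ \midrule
\quad $\bu_0=\bv_0=\mbf 0$, \ $\beta_1\bu_1:=\bb$, \ $\alpha_1\bv_1:=\bb$;\\
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad $\chi_k:=\bu_k^\top\bA\bv_k$;\\
\qquad $\beta_{k+1}\bu_{k+1}:=\bA\bv_k-\chi_k\bu_k-\alpha_k\bu_{k-1}$;\\
\qquad $\alpha_{k+1}\bv_{k+1}:=\bA^\top\bu_k-\chi_k\bv_k-\beta_k\bv_{k-1}$;\\
\quad {\bf end}\\
\bottomrule
\end{tabular}
\end{center}

Let $\bA^{\alt j}=\bA\bA^\top\bA\cdots$ be the alternating product with $j$ factors, and let $\bA^{\alt0}=\bI$. By induction, $\bu_1,\ldots,\bu_k$ span the same space as the vectors $\bA^{\alt j}\bb$ with $j<k$, and $\bv_1,\ldots,\bv_k$ span
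$$\cV_k=\spa\{(\bA^\top)^{\alt j}\bb:\ 0\leq j<k\}=\spa\{\bb,\ \bA^\top\bb,\ \bA^\top\bA\bb,\ \ldots\}.$$
The $k$th USYMQR iterate minimizes the residual norm over $\cV_k$. We keep this definition if the process stops early. Our lower bounds for USYMQR also apply to USYMLQ \cite{ssy}, whose iterates lie in the same spaces.

\subsection{Residual polynomials}

For $P(x)=\sum_jc_jx^j$, put $P\alt{\bA}=\sum_jc_j\bA^{\alt j}$. Since $\bA(\bA^\top)^{\alt j}=\bA^{\alt{j+1}}$, the USYMQR residual satisfies
\begin{equation}\label{res}
\|\br_k\|_2=\min_{P\in\Pi_k}\|P\alt{\bA}\bb\|_2 .
\end{equation}
Scaling $\bA$ does not change $\br_k$, so we may assume that its singular values lie in $[1,\kappa]$. Define
$$\|P\|_D=\max\Big\{\max_{[1,\kappa]}|P|,\ e^{-D}\max_{[-\kappa,-1]}|P|\Big\}.$$

\begin{lemma}\label{polar}
Let $\bA=\bG\bW$ be nonsingular, with $\bG$ symmetric positive definite and $\bW$ orthogonal. Then
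\begin{equation}\label{split}
P\alt{\bA}=P(\bG)\,\frac{\bI+\bW}2+P(-\bG)\,\frac{\bI-\bW}2 .
\end{equation}
If $\bA\in\cA(\kappa,\theta)$ has its singular values in $[1,\kappa]$, then $\|P\alt{\bA}\|_2\leq2\|P\|_D$.
\end{lemma}
\begin{proof}
We have $\bA^{\alt{2j}}=\bG^{2j}$ and $\bA^{\alt{2j+1}}=\bG^{2j+1}\bW$, which gives \eqref{split}. Suppose that $\bW\mbf z=e^{\rmi\varphi}\mbf z$ with $\mbf z\neq\mbf 0$ and $|\varphi|\leq\pi$. Then $\mbf z^*\bA\mbf z=e^{\rmi\varphi}\mbf z^*\bG\mbf z$, so $|\varphi|\leq\theta$; this observation is classical, cf.\ \cite{hs}. Since $\bW$ is normal, $\|\bI-\bW\|_2/2\leq\sin(\theta/2)\leq\delta$, and the bound follows.
\end{proof}

Thus any asymmetry brings the negative interval $[-\kappa,-1]$ into the problem, with a small weight.

\subsection{Normal test matrices}

Let $\Omega=\{\sigma e^{\rmi\varphi}:1\leq\sigma\leq\kappa,\ |\varphi|\leq\theta\}$. The next lemma is the usual way of turning a minimax problem into a worst-case example.

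\begin{lemma}\label{dual}
Let $\Lambda\subseteq\Omega$ be nonempty and compact, and let $\mathcal P$ be a finite-dimensional affine subspace of $\cF$. There are a real normal $\bA\in\cA(\kappa,\theta)$ and a unit vector $\bb$ with
$$\min_{f\in\mathcal P}\|f[\bA]\bb\|_2=\min_{f\in\mathcal P}\max_{\lambda\in\Lambda}|f(\lambda,\bar\lambda)| .$$
\end{lemma}
\begin{proof}
Let $f_0$ attain the value $E$ of the right-hand side, and write $f(\lambda)$ for $f(\lambda,\bar\lambda)$. By the characterization of best uniform approximations \cite{rs}, there are finitely many points $\lambda_i\in\Lambda$ with $|f_0(\lambda_i)|=E$, and positive weights $\omega_i$ with sum one, such that
$$\sum_i\omega_i\,{\rm Re}\big(\overline{f_0(\lambda_i)}\,(f-f_0)(\lambda_i)\big)=0\qquad(f\in\mathcal P).$$
Hence the minimum of $\sum_i\omega_i|f(\lambda_i)|^2$ over $\mathcal P$ is $E^2$. Take
$$\bA=\bigoplus_i\begin{bmatrix}{\rm Re}\,\lambda_i&-{\rm Im}\,\lambda_i\\ {\rm Im}\,\lambda_i&{\rm Re}\,\lambda_i\end{bmatrix},\qquad \bb=\bigoplus_i\begin{bmatrix}\sqrt{\omega_i}\\0\end{bmatrix}.$$
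Then $\bA\in\cA(\kappa,\theta)$ and $\|f[\bA]\bb\|_2^2=\sum_i\omega_i|f(\lambda_i)|^2$.
\end{proof}

\section{Convergence of USYMQR}

\subsection{A weighted Chebyshev problem}

In this subsection $D$ is an arbitrary positive number. For $1\leq a\leq\kappa$, define
$$h_a(x)=\sqrt{\frac{x+a}{(1-x)(\kappa^2-x^2)}},\qquad I(a)=\int_{-a}^1h_a(x)\,dx,\qquad J(a)=\int_0^1h_a(x)\,dx,$$
and put $g=\frac12\log\frac{\kappa+1}{\kappa-1}$. The functions $I$ and $J$ are continuous and strictly increasing. Elementary integration gives
$$J(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad I(\kappa)={\rm arccosh}\,\frac{3\kappa+1}{\kappa-1},\qquad g=\int_0^1\frac{x\,dx}{\sqrt{(1-x^2)(\kappa^2-x^2)}}.$$
Separating the even and odd parts of $h_1$, we obtain
\begin{equation}\label{one}
J(1)=I(1)/2+g,\qquad I(1)>2g .
\end{equation}
Let $k_1=D/I(\kappa)$ and $k_2=D/I(1)$. For real $k\geq0$, define
\begin{equation}\label{phi}
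\Phi_D(k)=\begin{cases}
kJ(\kappa), & k\leq k_1,\\
kJ(a),\ \text{ where } kI(a)=D, & k_1\leq k\leq k_2,\\
D/2+kg, & k\geq k_2.
\end{cases}
\end{equation}

\begin{theorem}\label{cheb}
For all $\kappa\geq2$, $D>0$, and integers $k\geq0$,
$$e^{-\Phi_D(k)}\leq\min_{P\in\Pi_k}\|P\|_D\leq Ce^{-\Phi_D(k)}.$$
\end{theorem}
\begin{proof}
Let $F_a=[-\kappa,-a]\cup[1,\kappa]$ for $a<\kappa$, and let $F_\kappa=[1,\kappa]$. With principal branches, the function
$$\Psi_a(z)=(z+a)^{1/2}(z+\kappa)^{-1/2}(z-1)^{-1/2}(z-\kappa)^{-1/2}$$
extends analytically to $\mathbb C\setminus F_a$ and behaves like $1/z$ at infinity. Its boundary values from above are $-\rmi|\Psi_a|$ in the interior of $F_a$ and $-h_a$ on $(-a,1)$. By Cauchy's formula, $\Psi_a(z)=\int d\nu_a(s)/(z-s)$, where $d\nu_a=\pi^{-1}|\Psi_a(s)|\,ds$ is a probability measure on $F_a$. Put
$$U_a(z)=\int\log|z-s|\,d\nu_a(s)-\int\log|1-s|\,d\nu_a(s).$$
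This function is continuous. Away from the endpoints, its derivative along the real axis is ${\rm Re}\,\Psi_a$. Therefore
\begin{equation}\label{pot}
U_a=0\text{ on }[1,\kappa],\quad U_a(0)=J(a),\quad U_a=I(a)\text{ on }[-\kappa,-a],\quad U_a\leq I(a)\text{ on }[-\kappa,-1].
\end{equation}
Let $U_0$ be the Green function of the complement of $F_1$ with pole at infinity. It is half the Green function for $[1,\kappa^2]$ evaluated at $z^2$, so $U_0(0)=g$.

{\it Lower bound}. In the three cases of \eqref{phi}, take respectively
$$(U,F)=(kU_\kappa,F_\kappa),\qquad(kU_a,F_a),\qquad(k_2U_1+(k-k_2)U_0,\ F_1).$$
In each case $U$ is harmonic off $F$, and $U-k\log|z|$ is bounded near infinity. Moreover, $U=0$ on $[1,\kappa]$, $U=D$ on the negative part of $F$, and $U(0)=\Phi_D(k)$. For $P\in\Pi_k$, the function $\log|P|-U$ is subharmonic off $F$, bounded above near infinity, and at most $\log\|P\|_D$ on $F$. The maximum principle at $z=0$ gives $-\Phi_D(k)\leq\log\|P\|_D$.

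{\it Upper bound}. Lemma \ref{disc} in the appendix provides, for each real $m>0$, a real polynomial $Q$ with $Q(0)=1$, $\deg Q<m+2$, and
$$\log|Q(x)|\leq m\,(U_a(x)-J(a))+C\qquad(-\kappa\leq x\leq\kappa).$$
Let $s\geq0$ satisfy $sI(a)\leq D$. Use this polynomial with $m=s-2$ if $s>2$, and use $Q=1$ otherwise. By \eqref{pot} and $J(a)\leq J(\kappa)<2$,
$$Q(0)=1,\qquad\deg Q\leq s,\qquad\|Q\|_D\leq Ce^{-sJ(a)}.$$
Taking $s=k$ settles the first two cases. In the third case, take $s=k_2$ and $a=1$, and multiply $Q$ by
$$T_j\Big(\frac{\kappa^2+1-2x^2}{\kappa^2-1}\Big)\Big/\,T_j\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big),\qquad j=\Big\lfloor\frac{k-k_2}2\Big\rfloor .$$
On $F_1$ this factor has modulus at most $2e^{-2jg}\leq6e^{-(k-k_2)g}$. Now apply \eqref{one}.
\end{proof}

\begin{lemma}\label{size}
For $L>0$, put $N_D(L)=\sqrt\kappa\,L+\kappa L^2/(L+D)$. The inequality $\Phi_D(k)\geq L$ implies $k\geq cN_D(L)$, and it holds whenever $k\geq CN_D(L)$.
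\end{lemma}
\begin{proof}
On $(0,1)$ we have $h_a(x)\asymp\sqrt a/(\kappa\sqrt{1-x})$, so $J(a)\asymp\sqrt a/\kappa$. On $(-a,0)$ we have $(x+a)/(\kappa+x)\leq a/\kappa$, and hence $h_a(x)\leq\sqrt a/(\kappa\sqrt{1-x})$. This gives $I(a)\leq Ca/\kappa$. In the other direction,
\begin{equation}\label{Ilow}
\kappa I(a)\geq\int_{-a}^1\sqrt{\frac{x+a}{1-x}}\,dx=\frac{\pi(1+a)}2 .
\end{equation}
Thus $I(a)\asymp a/\kappa$, $k_1\asymp D$, and $k_2\asymp\kappa D$. In the three cases of \eqref{phi}, $\Phi_D(k)$ is of order $k/\sqrt\kappa$, $\sqrt{kD/\kappa}$, and $k/\kappa$, respectively. Consequently,
$$\Phi_D(k)\asymp\min\Big\{\frac k{\sqrt\kappa},\ \max\Big(\frac k\kappa,\sqrt{\frac{kD}\kappa}\Big)\Big\}.$$
The right-hand side is at least $L$ exactly when $k\geq\max\{\sqrt\kappa L,\ \min(\kappa L,\kappa L^2/D)\}$, and this threshold is of order $N_D(L)$. Changing $L$ by a constant factor changes $N_D(L)$ by at most a constant factor.
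\end{proof}

\subsection{The worst-case convergence curve}

We return to $D=\log\cot(\theta/2)$ and write $\Phi=\Phi_D$. Let $R_k$ be the supremum of $\|\br_k\|_2/\|\bb\|_2$ over all $\bA\in\cA(\kappa,\theta)$ and $\bb\neq\mbf 0$.

\begin{theorem}\label{main}
For all $\kappa\geq2$, $0<\theta<\pi/2$, and $k\geq0$,
$$2^{-1/2}e^{-\Phi(k)}\leq R_k\leq Ce^{-\Phi(k)}.$$
The lower bound holds for a normal matrix on which Algorithm 1 does not stop during the first $k$ steps. For $0<\varepsilon\leq1/2$ and $L=\log(1/\varepsilon)$,
\begin{equation}\label{count}
\min\{k:R_k\leq\varepsilon\}\asymp\sqrt\kappa\,L+\frac{\kappa L^2}{L+D}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{res}, Lemma \ref{polar}, and Theorem \ref{cheb}. For $\lambda=\sigma e^{\pm\rmi\theta}$, the scalar form of \eqref{split} gives
\begin{equation}\label{ray}
|P\alt\lambda|^2=\cos^2(\theta/2)\,\big(P(\sigma)^2+\delta^2P(-\sigma)^2\big).
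\end{equation}
The maximum of $|P\alt\lambda|$ on $\Lambda=e^{\rmi\theta}[1,\kappa]$ is therefore at least $2^{-1/2}\|P\|_D$. Lemma \ref{dual} and Theorem \ref{cheb} give the lower bound.

In this example $\br_k\neq\mbf 0$. By \eqref{ray} there must be at least $k+1$ distinct points $\pm|\lambda_i|$, since otherwise some $P\in\Pi_k$ would vanish at all of them. Hence $P\alt{\bA}\bb$ and $P\alt{\bA^\top}\bb$ are nonzero for every nonzero $P$ of degree at most $k$, and the process does not stop.

Finally, $R_k\leq\varepsilon$ requires $\Phi(k)\geq L/2$, and it is guaranteed by $\Phi(k)\geq CL$. Lemma \ref{size} gives \eqref{count}.
\end{proof}

\subsubsection{Relation to MINRES}

The first case of \eqref{phi} is the classical MINRES rate for the interval $[1,\kappa]$. It lasts for $k_1<D/{\rm arccosh}\,3$ steps, which is fewer than $21$ steps even when $\delta=10^{-16}$. By \eqref{count}, for fixed $\varepsilon$ and $\kappa\to\infty$, USYMQR needs $O(\sqrt\kappa)$ steps on the whole class if and only if $D=\Omega(\sqrt\kappa)$. An asymmetry $\theta=\kappa^{-q}$ with fixed $q>0$ already raises the count to order $\kappa/\log\kappa$. For large $\kappa$ the curve has an elementary description.

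\begin{corollary}\label{cycloid}
Fix $\theta$, and let $\kappa\to\infty$ with $k/\kappa\to\tau>0$. Then $\Phi(k)\to\Phi_\infty(\tau)$, where $\Phi_\infty(\tau)=D/2+\tau$ for $\tau\geq D/\pi$, and the graph for $\tau\leq D/\pi$ is the cycloid
$$\tau=\frac D\pi(1-\cos\psi),\qquad\Phi_\infty=\frac D\pi(\psi+\sin\psi),\qquad0<\psi\leq\frac\pi2 .$$
\end{corollary}
\begin{proof}
We have $\kappa g\to1$. Uniformly for bounded $a$, $\kappa h_a(x)$ tends in $L^1(-a,1)$ to $\sqrt{(x+a)/(1-x)}$. Writing $1+a=1/\sin^2(\psi/2)$ and integrating, we get
$$\kappa I(a)\to\frac{\pi(1+a)}2,\qquad\kappa J(a)\to\frac{(1+a)(\psi+\sin\psi)}2 .$$
In particular $k_2/\kappa\to D/\pi$, while $k_1$ stays bounded. In the middle case of \eqref{phi}, $a$ is bounded by \eqref{Ilow}. Passing to the limit in \eqref{phi} proves the claim.
\end{proof}

\begin{remark}\label{easy}\rm
The systems themselves are not hard. Let $\tan\theta\leq1/4$. The symmetric part of $\bA^{-1}$ is at least $\cos^2\theta\,\bH^{-1}$, so $\bH$ has condition number at most $\kappa/\cos^2\theta$. Given the extreme eigenvalues of $\bH$, Chebyshev approximation yields a polynomial $\mbf M$ in $\bH$ of degree $O(\sqrt\kappa)$ with $\|\bI-\mbf M\bH\|_2\leq1/4$. The standard iteration $\bx\leftarrow\bx+\mbf M(\bb-\bA\bx)$ contracts the $\bH$-norm of the error by at least the factor $\frac14+\frac54\tan\theta\leq\frac9{16}$. Hence $O(\sqrt\kappa\log(\kappa/\varepsilon))$ products with $\bA$ and $\bA^\top$ suffice. See \cite{cw} for related accelerated methods.
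\end{remark}

\subsubsection{Relation to LSQR}

A step of LSQR and a step of USYMQR each use one product with $\bA$ and one with $\bA^\top$. The worst-case relative residual of LSQR on $\cA(\kappa,\theta)$ at step $k$ is $1/\cosh(2kg)\asymp e^{-2kg}$. This is the Chebyshev bound for $\bA\bA^\top$, and it is attained by Lemma \ref{dual} with $\Lambda=[1,\kappa]$.

\begin{corollary}\label{cross}
Let $k_*=D/(2g)$. Then $\Phi(k)>2kg$ for $0<k<k_*$, and $\Phi(k)<2kg$ for $k>k_*$. At the crossing, $e^{-\Phi(k_*)}=\delta$. For $k\geq k_2$,
$$R_k\asymp\sqrt\delta\,\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k/2}.$$
\end{corollary}
\begin{proof}
By \eqref{one}, $k_*>k_2$, and $\Phi(k)\geq kJ(1)>2kg$ for $0<k\leq k_2$. For $k\geq k_2$ we have $\Phi(k)=D/2+kg$.
\end{proof}

Up to constant factors, the worst-case advantage of USYMQR over LSQR thus ends at the tolerance $\tan(\theta/2)$. At about this accuracy one may simply discard $\bS$, because $\bH^{-1}\bb$ approximates $\bA^{-1}\bb$ with relative error at most $\tan\theta$ in the $\bH$-norm. The final convergence factor $\sqrt{(\kappa-1)/(\kappa+1)}$ does not depend on $\theta$. It equals the factor in the S$^3$MR bound of \cite[section 4.2]{du} for $\alpha\bI+\bS$, with $\kappa^2=1+\|\bS\|_2^2/\alpha^2$.

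\subsection{Random right-hand sides}

The worst-case matrix above depends on $k$. We now consider a fixed matrix, which need not be normal. Let $\bA=\sum_{i=1}^n\sigma_i\mbf y_i\mbf z_i^\top$ be a singular value decomposition of a nonsingular matrix. Let $\mu_{\bA}$ be the probability measure that puts the mass $(1\pm\mbf y_i^\top\mbf z_i)/(2n)$ at $\pm\sigma_i$ for each $i$. The quantity
$$m_j=\min_{P\in\Pi_j}\int P^2\,d\mu_{\bA}$$
is the squared relative residual of MINRES for a symmetric problem with spectral measure $\mu_{\bA}$.

\begin{theorem}\label{random}
Suppose that $\|P\alt{\bA}\|_{\rm F}^2\geq s\,\|P\alt{\bA}\|_2^2>0$ for all nonzero $P$ of degree at most $k$, where $s>0$. Let $\bb$ be standard Gaussian and $0<\eta<1$. With probability at least $1-2(k+1)^2/(\eta^2s)$,
$$\frac{1-\eta}{1+\eta}\,m_j\leq\frac{\|\br_j\|_2^2}{\|\bb\|_2^2}\leq\frac{1+\eta}{1-\eta}\,m_j\qquad(0\leq j\leq k).$$
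\end{theorem}
\begin{proof}
By \eqref{split}, $2\mbf y_i^\top P\alt{\bA}=P(\sigma_i)(\mbf y_i+\mbf z_i)^\top+P(-\sigma_i)(\mbf y_i-\mbf z_i)^\top$. The two terms are orthogonal, so $\|P\alt{\bA}\|_{\rm F}^2=n\int P^2d\mu_{\bA}$.

Let $\mbf E_0,\ldots,\mbf E_k$ be a Frobenius-orthonormal basis of $\{P\alt{\bA}:\deg P\leq k\}$, and put $\Gamma_{ij}=\bb^\top\mbf E_i^\top\mbf E_j\bb$. The matrix $\Gamma$ has mean $\bI$, and its $(i,j)$ entry has variance at most $2\|\mbf E_i^\top\mbf E_j\|_{\rm F}^2\leq2/s$. By Markov's inequality, $\|\Gamma-\bI\|_{\rm F}\leq\eta$ with the stated probability. On this event, $\|P\alt{\bA}\bb\|_2^2$ lies between $(1\pm\eta)\,n\int P^2d\mu_{\bA}$ for all $P$ of degree at most $k$. Apply this to \eqref{res} and to $P=1$.
\end{proof}

\begin{corollary}\label{typical}
Let $\bA\in\cA(\kappa,\theta)$ have order $n$ and singular values in $[1,\kappa]$, and let $k\geq1$ and $\zeta>0$. Suppose that $\mu_{\bA}(E)\geq\zeta^2$ and $\mu_{\bA}(-E)\geq\zeta^2\delta^2$ for every closed interval $E\subset[1,\kappa]$ of length $(\kappa-1)/(4k^2)$. For standard Gaussian $\bb$, with probability at least $1-128(k+1)^2/(n\zeta^2)$,
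$$\frac\zeta4\,e^{-\Phi(j)}\leq\frac{\|\br_j\|_2}{\|\bb\|_2}\leq Ce^{-\Phi(j)}\qquad(0\leq j\leq k).$$
\end{corollary}
\begin{proof}
Let $\deg P\leq k$. By Markov's inequality for polynomials, each of $\pm[1,\kappa]$ contains an interval of length $(\kappa-1)/(4k^2)$ on which $|P|$ is at least half of its maximum there. Hence $\int P^2d\mu_{\bA}\geq\zeta^2\|P\|_D^2/4$. By Lemma \ref{polar}, Theorem \ref{random} applies with $s=n\zeta^2/16$. Take $\eta=1/2$ and use Theorems \ref{cheb} and \ref{main}.
\end{proof}

\section{Two-sided Krylov processes with short recurrences}

We now ask whether a different choice of search spaces can do better. A \emph{process} is an infinite sequence of linearly independent polynomials $w_1,w_2,\ldots\in\cF$. Put
$$\cS_k=\spa\{w_1,\ldots,w_k\},\qquad\cS=\bigcup_k\cS_k,\qquad\cT_k=\spa\{1\}+X\cS_{k-1},\qquad t=YX,$$
with $\cS_0=\{0\}$. The $k$th iterate is taken from $\{f[\bA]\bb:f\in\cS_k\}$.

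Suppose that there is no breakdown up to step $k$, that is, the vectors
$$\bb,\ \bA w_1[\bA]\bb,\ \ldots,\ \bA w_k[\bA]\bb$$
are linearly independent. Gram--Schmidt turns them into orthonormal vectors $\bu_1,\ldots,\bu_{k+1}$, and it turns $w_1[\bA]\bb,\ldots,w_k[\bA]\bb$ into $\bv_1,\ldots,\bv_k$. Then $\bA\mbf V_k=\mbf U_{k+1}\mbf T_{k+1,k}$ with an upper Hessenberg matrix $\mbf T_{k+1,k}$. We say that the process has \emph{bandwidth} $p\geq0$ if
\begin{equation}\label{band}
\bu_i^\top\bA\bv_j=0\qquad\text{whenever }j>i+p,
\end{equation}
for all such $k$, $\bA$, and $\bb$, of every order. This is the property that allows the minimum residual iterate to be updated with a fixed number of vectors, as in MINRES. It is equivalent to require \eqref{band} only on one class $\cA(\kappa,\theta)$. Indeed, before normalization the left-hand side is a rational function of $(\bA,\bb)$, and the class has interior points in every order.

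The Arnoldi process has $w_j=X^{j-1}$. The Golub--Kahan process has $w_j=t^{j-1}Y$ and bandwidth $0$. Algorithm 1 has the sequence $1,Y,YX,YXY,\ldots$ and bandwidth $1$.

\subsection{A two-sided Faber--Manteuffel theorem}

\begin{theorem}\label{twosided}
A process has bandwidth $p$ if and only if $Y\cT_i\subseteq\cS_{i+p}$ for all $i\geq1$.
\end{theorem}

The difficulty is that \eqref{band} only makes $\bA^\top\bu_i$ orthogonal to the later vectors $\bv_j$, and these need not span the whole space. For instance, all vectors $\bS^{2j+1}\bb$ are orthogonal to $\bb$. Two lemmas deal with this.

Call a linear functional $\ell$ on $\cF$ \emph{symmetric} if $\ell(f^*)=\ell(f)$ for all $f$. Let $\cF_N$ be the space of polynomials of degree at most $N$. The first lemma uses standard constructions from \cite{vdn} and \cite{helton}.

\begin{lemma}\label{gns}
There is a symmetric functional $\ell_0$ with $\ell_0(f^*f)>0$ for all $f\neq0$. If $\ell$ is symmetric and $\ell(f^*f)>0$ for all nonzero $f\in\cF_N$, then there are $\bA$ and $\bb$ with
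$$(f[\bA]\bb)^\top(h[\bA]\bb)=\ell(f^*h)\qquad(f,h\in\cF_N).$$
\end{lemma}
\begin{proof}
Give $\cF$ the inner product in which the words are orthonormal. Let $L_X$ and $L_Y$ be the left multiplications by $X$ and $Y$, and put $Z=L_X+L_Y^\top$. Then $f(Z,Z^\top)1$ equals $f$ plus terms of lower degree. So $\ell_0(f)=\langle1,f(Z,Z^\top)1\rangle$ has the required properties.

For the second claim, give $\cF_N$ the inner product $\langle f,h\rangle=\ell(f^*h)$. Put $\bb=1$ and define $\bA$ by $\langle f,\bA h\rangle=\ell(f^*Xh)$. By symmetry, $\langle f,\bA^\top h\rangle=\ell(f^*Yh)$. Thus $\bA h=Xh$ and $\bA^\top h=Yh$ when $\deg h<N$, and so $f[\bA]\bb=f$ for $f\in\cF_N$. Now pass to an orthonormal basis.
\end{proof}

The possible obstructions form the set
$$\cN=\Big\{r\in\cF:\ \sup_{w\in\cS}\deg(w^*r+r^*w)<\infty\Big\}.$$

\begin{lemma}\label{null}
If $t\cS\subseteq\cS+\cN$, then $\cN=\{0\}$.
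\end{lemma}
\begin{proof}
Write $\hat f$ for the homogeneous part of $f$ of top degree, and call $K$ \emph{skew} if $K^*=-K$. The algebra $\cF$ has no zero divisors. We use two standard facts about nonzero homogeneous polynomials; see also \cite{cohn}.
\begin{enumerate}
\item[(a)] If $ab=a'b'$ and $\deg b\geq\deg b'$, then $b'$ is a right factor of $b$. To see this, choose a word occurring in $a$, keep the terms on both sides that begin with it, and delete that prefix. In particular, two right factors of the same polynomial that have equal degree are proportional.
\item[(b)] The coefficient of the lexicographically largest word is multiplicative. So reordering the factors of a product never gives its negative.
\end{enumerate}

Suppose that $\cN\neq\{0\}$. Since $\cS$ has infinite dimension, it has elements of arbitrarily large degree. Let $r\in\cN$ be nonzero, and let $w\in\cS$ have sufficiently large degree, depending on $r$. Then $\hat w^*\hat r+\hat r^*\hat w=0$. By (a), $\hat w=K\hat r$ for some $K$, and substitution shows that $K$ is skew.

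Fix a nonzero $r_0\in\cN$ of least degree. For all $w\in\cS$ of large degree we can write $\hat w=K_w\hat r_0$ with $K_w$ skew. Let $r\in\cN$ be nonzero. Comparing with $\hat w=K\hat r$ and using (a), we get $\hat r=q_r\hat r_0$ for some $q_r$, and $K_w=Kq_r$. Since $K$ and $K_w$ are skew, also $K_w=q_r^*K$. Hence, when $\deg w$ is large depending on $r$,
\begin{equation}\label{inter}
q_r\text{ is a right factor of }K_w,\qquad K_wq_r=q_r^*K_w .
\end{equation}
By (b) and \eqref{inter},
\begin{equation}\label{excl}
q_r\text{ is neither skew nor of the form }tK'\text{ with }K'\text{ skew}.
\end{equation}
In the second case we have used $t^*=t$, which gives $q_r^*=-K't$.

We claim that there is $n_0$ such that no $s\in\cS$ with $\deg s\geq n_0$ has the same degree as an element of $\cN$. This is clear if the degrees in $\cN$ are bounded. Otherwise, fix $r_1\in\cN$ for which $q=q_{r_1}$ has positive degree, and choose $n_0$ so that \eqref{inter} holds for $r_1$ whenever $\deg w\geq n_0$. For such $w$ we have $K_wq^j=(q^*)^jK_w$. By (a), $K_w$ is a right factor of $q^j$ for all large $j$. By the first part of \eqref{inter}, so is every $q_r$. If $\deg r=\deg s\geq n_0$, then $q_r$ and $K_s$ are therefore proportional, contrary to \eqref{excl}. This proves the claim.

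Now take $w\in\cS$ of large degree, and write $tw=s+r$ with $s\in\cS$ and $r\in\cN$. By the claim, $s$ and $r$ have different degrees. So $tK_w\hat r_0$ equals either $\hat r$ or $\hat s$. The first alternative contradicts \eqref{excl}. In the second, $tK_w=K_s$ is skew, which means that $tK_w=K_wt$. Then $K_wt^j=t^jK_w$, and by (a) $K_w$ is a right factor of the word $t^j$ for large $j$. Hence $K_w$ is a nonzero multiple of a word. Such a polynomial is not skew, and we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twosided}]
If the inclusions hold and $j>i+p$, then $\bA^\top\bu_i\in\spa\{\bv_1,\ldots,\bv_{i+p}\}$, which gives \eqref{band}.

Conversely, assume \eqref{band}. Fix $i$ and $f\in Y\cT_i$, and put $m=i+p$. Let $M$ bound the degrees of $f,w_1,\ldots,w_m$. Let $r$ be $f$ minus its orthogonal projection onto $\cS_m$, in the inner product defined by $\ell_0$. We show that $r\in\cN$.

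Suppose that $\deg(w^*r+r^*w)>2M$ for some $w\in\cS_k$, where we may take $k\geq m$. Choose a word $z$ of length greater than $2M$ that occurs in $w^*r+r^*w$. Let $\ell_1(h)$ be the coefficient of $z$ in $h+h^*$. Then $\ell_1$ is symmetric, it vanishes on $\cF_{2M}$, and $\ell_1(w^*r)\neq0$.

Choose $N\geq M$ larger than the degrees of $w_1,\ldots,w_k$. For all sufficiently small $|\eta|$, Lemma \ref{gns} applies to $\ell=\ell_0+\eta\ell_1$ and gives a pair $(\bA,\bb)$. There is no breakdown up to step $k$, because $1,Xw_1,\ldots,Xw_k$ are linearly independent in $\cF_N$. Since $f[\bA]\bb\in\bA^\top\spa\{\bu_1,\ldots,\bu_i\}$, this vector is orthogonal to $\bv_{m+1},\ldots,\bv_k$ by \eqref{band}. Since $\ell=\ell_0$ on $\cF_{2M}$, subtracting its projection onto $\spa\{\bv_1,\ldots,\bv_m\}$ leaves $r[\bA]\bb$. Thus $r[\bA]\bb$ is orthogonal to all of $\bv_1,\ldots,\bv_k$, and
$$\ell_0(w^*r)+\eta\,\ell_1(w^*r)=0$$
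for all small $|\eta|$. This contradicts $\ell_1(w^*r)\neq0$.

We have proved that $Y\cT_i\subseteq\cS_{i+p}+\cN$ for all $i$. Since $tw_j\in Y\cT_{j+1}$, Lemma \ref{null} applies and gives $\cN=\{0\}$.
\end{proof}

\subsection{Relation to the Golub--Kahan and Saunders--Simon--Yip processes}

The \emph{imbalance} of a word is the number of its letters $X$ minus the number of its letters $Y$.

\begin{corollary}\label{struct}
Let a process have bandwidth $p$.
\begin{enumerate}
\item[\rm(i)] If $p=0$, its spaces $\cS_k$ are those of Golub--Kahan bidiagonalization.
\item[\rm(ii)] If $p=1$ and $w_1=1$, its spaces $\cS_k$ are those of Algorithm 1.
\item[\rm(iii)] In general, $\cS=\mbbr[t]f_1\oplus\cdots\oplus\mbbr[t]f_q$ for some $f_1,\ldots,f_q\in\cF$ with $q\leq p+1$. In particular, there is an integer $d$ such that all words occurring in elements of $\cS$ have imbalance in $[-d,d]$.
\end{enumerate}
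\end{corollary}
\begin{proof}
The space $Y\cT_i=\spa\{Y\}+t\cS_{i-1}$ has dimension $i$ and does not contain $1$. Counting dimensions in Theorem \ref{twosided} gives $\cS_i=Y\cT_i$ in case (i), and $\cS_{i+1}=\spa\{1\}+Y\cT_i$ in case (ii). These are the recursions of the two processes.

In general $t\cS_k\subseteq\cS_{k+p+1}$, so $\cS$ is a left module over $\mbbr[t]$. Suppose that $q$ elements of $\cS_k$ are independent over $\mbbr[t]$. Multiplying them by $1,t,\ldots,t^j$ gives $q(j+1)\leq k+j(p+1)$ for all $j$, and hence $q\leq p+1$.

The algebra $\cF$ is a free $\mbbr[t]$-module, with the words that do not begin with $YX$ as a basis. A maximal independent family in $\cS$ involves finitely many basis words. Every element of $\cS$ has a nonzero $\mbbr[t]$-multiple in the span of this family, so it involves only the same basis words. Thus $\cS$ is a submodule of a finitely generated free module over a principal ideal domain. It is therefore free, of rank at most $p+1$. Multiplication by $t$ preserves imbalance, which gives the last statement.
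\end{proof}

In matrix terms, the search spaces of a process of bandwidth $p$ fill out a block Krylov space of $\bA^\top\bA$ with at most $p+1$ starting vectors $f_i[\bA]\bb$.

\subsection{A lower bound for every banded process}

Let $M_k$ be the largest degree among $w_1,\ldots,w_k$. A product with $\bA$ or $\bA^\top$ raises the degree by at most one, so generating the first $k$ search vectors takes at least $M_k$ products. We use $M_k$ as the measure of cost. For the Golub--Kahan process, $M_k=2k-1$.

\begin{theorem}\label{nogo}
Let a process have finite bandwidth, and let $d$ be as in Corollary \ref{struct}. Let $\kappa\geq2$ and $0<\theta<\pi/2$, and put $D'=(2d+2)\log\cot(\theta/4)$. For every $k\geq1$ there are a normal $\bA\in\cA(\kappa,\theta)$ and a unit vector $\bb$ such that every vector $\bx$ of the $k$th search space satisfies
\begin{equation}\label{nogobound}
\|\bb-\bA\bx\|_2\geq e^{-\Phi_{D'}(M_k+1)} .
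\end{equation}
Consequently:
\begin{enumerate}
\item[\rm(i)] If the relative residual at step $k$ is at most $e^{-L}$ on all of $\cA(\kappa,\theta)$, where $L>0$, then
$$M_k+1\geq c\,\frac{\kappa L^2}{L+(d+1)\log(4/\theta)} .$$
\item[\rm(ii)] If $\rho_k$ is the worst-case relative residual at step $k$, then
$$\liminf_{k\to\infty}\rho_k^{1/M_k}\geq\sqrt{\frac{\kappa-1}{\kappa+1}},$$
and LSQR attains equality.
\end{enumerate}
\end{theorem}
\begin{proof}
For $f\in\cS_k$ and $\lambda=\sigma e^{\rmi\varphi}$, put $R(\sigma,\varphi)=1-\lambda f(\lambda,\bar\lambda)$. Let $E$ be the maximum of $|R|$ on $\Omega$. A word of length $j$ and imbalance $l$ contributes a real multiple of $\sigma^{j+1}e^{\rmi(l+1)\varphi}$, where $|l|\leq d$ and $l\equiv j\pmod2$. It follows that
$$P(\sigma):=R(\sigma,0)\in\Pi_{M_k+1},\qquad R(\sigma,\pi)=P(-\sigma).$$
It also follows that, for fixed $\sigma\in[1,\kappa]$, the real part of $R$ is a polynomial in $\cos\varphi$ of degree at most $d+1$. This polynomial is bounded by $E$ on $[\cos\theta,1]$. Chebyshev's inequality for the growth of a polynomial outside an interval gives
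$$|P(-\sigma)|\leq E\,T_{d+1}\Big(\frac{3+\cos\theta}{1-\cos\theta}\Big)=E\,T_{2d+2}\Big(\frac1{\sin(\theta/2)}\Big)\leq E\cot^{2d+2}(\theta/4).$$
Hence $E\geq\|P\|_{D'}\geq e^{-\Phi_{D'}(M_k+1)}$ by Theorem \ref{cheb}. Lemma \ref{dual} with $\Lambda=\Omega$ and $\mathcal P=1-X\cS_k$ gives \eqref{nogobound}.

Statement (i) follows from Lemma \ref{size} and $\cot(\theta/4)\leq4/\theta$. For (ii), note that $M_k\to\infty$ and $\Phi_{D'}(m)/m\to g$ as $m\to\infty$. For LSQR, $\rho_k=1/\cosh(2kg)$ and $M_k=2k-1$.
\end{proof}

The proof uses only the bounds on length and imbalance. It therefore also covers block Golub--Kahan and block Saunders--Simon--Yip methods whose starting vectors are polynomials of bounded degree in $\bA$ and $\bA^\top$ applied to $\bb$, even if their coefficients are chosen adaptively.

\section{An example}

We apply Corollary \ref{typical} to centered differences for a periodic reaction--convection--diffusion equation. Let $\bA$ be the circulant matrix of order $n$ with stencil
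$$(-1-\gamma,\ \ 2+\alpha,\ \ -1+\gamma),\qquad0<\alpha\leq4,\quad0<\gamma\leq1.$$
Its eigenvalues are $\lambda(\xi)=\alpha+2-2\cos\xi+2\rmi\gamma\sin\xi$ at the points $\xi=2\pi l/n$. On $[0,\pi]$, the modulus $|\lambda|$ increases from $\alpha$ to $\alpha+4$ with derivative at most $2$. Thus $\bA/\alpha$ belongs to $\cA(\kappa,\theta)$ and has its singular values in $[1,\kappa]$, where
$$\kappa=1+\frac4\alpha,\qquad\tan\theta=\frac{2\gamma}{\sqrt{\alpha(\alpha+4)}},\qquad\delta\leq\frac{\gamma\sqrt\kappa}{\alpha+4}.$$

Since the matrix is normal, an eigenvalue $\lambda$ with argument $\varphi$ contributes the masses $\cos^2(\varphi/2)/n$ and $\sin^2(\varphi/2)/n$ to $\mu_{\bA/\alpha}$, at $|\lambda|/\alpha$ and $-|\lambda|/\alpha$ respectively. An interval $E$ in Corollary \ref{typical} corresponds to an interval of values $\xi\in[0,\pi]$ of length at least $1/(2k^2)$. If $n\geq Ck^2$, its middle half contains at least $cn/k^2$ grid points. At these points $\sin\xi\geq c/k^2$, and so
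$$\cos^2(\varphi/2)\geq\frac12,\qquad\sin(\varphi/2)\geq\frac{\gamma\sin\xi}{|\lambda|}\geq\frac{c\,\delta}{k^2\sqrt\kappa}.$$
The corollary therefore applies with $\zeta=c/(k^3\sqrt\kappa)$. For standard Gaussian $\bb$, with probability at least $1-Ck^8\kappa/n$,
$$\frac{c}{k^3\sqrt\kappa}\,e^{-\Phi(j)}\leq\frac{\|\br_j\|_2}{\|\bb\|_2}\leq Ce^{-\Phi(j)}\qquad(0\leq j\leq k).$$
These bounds are uniform in the convection coefficient $\gamma$. A single model problem of large order thus follows all three phases of \eqref{phi}, up to the stated factor.

\section{Concluding remarks}

The reduction of USYMQR to MINRES is fragile. An asymmetry $\theta$ couples the spectrum to its mirror image with weight $\tan(\theta/2)$, and the resulting weighted Chebyshev problem determines the whole worst-case convergence curve on $\cA(\kappa,\theta)$. The failure is shared by all banded processes defined in section 4. Each of them is a block Krylov process for $\bA^\top\bA$, and each needs $\Omega(\kappa)$ products in the worst case once $\theta$ and the tolerance are fixed.

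Our results assume exact arithmetic and the Euclidean inner product. They apply to a preconditioned matrix when it belongs to $\cA(\kappa,\theta)$. They do not cover restarts, inner iterations, or biorthogonal and truncated recurrences, and Remark \ref{easy} shows that some restriction of this kind is necessary. We do not know whether the dependence on $d$ in Theorem \ref{nogo} is sharp, or what the corresponding classification is for inner products that depend on $\bA$.

\appendix
\section{Discretization of the extremal measures}

We place zeros at the barycenters of intervals of unit mass, a standard device in weighted approximation \cite{totik}. The tail estimate below is the usual one for Muckenhoupt weights \cite{hmw}. The point is that the constant does not depend on $\kappa$, $a$, or $m$.

\begin{lemma}\label{disc}
Let $\kappa\geq2$, $1\leq a\leq\kappa$, and $m>0$. There is a real polynomial $Q$ with $Q(0)=1$, $\deg Q<m+2$, and
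$$\log|Q(x)|\leq m\int\log|1-x/s|\,d\nu_a(s)+C=m\,(U_a(x)-J(a))+C\qquad(|x|\leq\kappa).$$
\end{lemma}
\begin{proof}
We treat the components of $F_a$ separately and multiply the resulting polynomials. After reflecting the negative component, we have an interval $\Delta=[s_0,\kappa]$ on which $m\nu_a$ has a density proportional to
$$(s-p)^{1/2}(s-q)^{-1/2}(\kappa-s)^{-1/2}(\kappa+s)^{-1/2},$$
where $(s_0,p,q)$ is $(1,-a,1)$ or $(a,a,-1)$. Let $m'$ be its mass and $N=\lceil m'\rceil$. Let $\nu$ be this measure rescaled to have mass $N$, and let $\rho$ be its density. We construct a factor of degree $N$. The two degrees then add up to less than $m+2$.

{\it Step 1: regularity of the density}. Let $E\subseteq\Delta$ be an interval with midpoint $s_E$. For $s\in E$, let $\partial(s)$ be the distance from $s$ to the endpoints of $E$. For any $y$ to the left of the interior of $E$, the ratio $(s-y)/(s_E-y)$ lies in $[2\partial(s)/|E|,1]$ on the left half of $E$ and in $[1,2]$ on the right half. The same holds for $(\kappa-s)/(\kappa-s_E)$ with the halves exchanged. The factor $\kappa+s$ varies by at most a factor of $2$. Since $p,q\leq s_0$, we obtain
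$$c\,\Big(\frac{\partial(s)}{|E|}\Big)^{1/2}\leq\frac{\rho(s)}{\rho(s_E)}\leq C\Big(\frac{|E|}{\partial(s)}\Big)^{1/2}.$$
Integration gives $\nu(E)\asymp\rho(s_E)|E|$. It also gives, for subintervals $E'\subseteq E$ and all real $x$,
\begin{gather}
\nu(E')\leq C\Big(\frac{|E'|}{|E|}\Big)^{1/2}\nu(E),\qquad\int_E\frac{ds}{\rho(s)}\leq\frac{C|E|^2}{\nu(E)},\label{A12}\\
\int_E\log^+\frac{2|E|}{|x-s|}\,d\nu(s)\leq C\nu(E).\label{A3}
\end{gather}
For \eqref{A3}, use H\"older's inequality with exponents $3$ and $3/2$.

{\it Step 2: the zeros}. Divide $\Delta$ into consecutive intervals $E_1,\ldots,E_N$ with $\nu(E_j)=1$. Put $s_j=\int_{E_j}s\,d\nu$ and $Q_\Delta(x)=\prod_j(1-x/s_j)$. Jensen's inequality gives $\log s_j\geq\int_{E_j}\log s\,d\nu$, and hence
$$\log|Q_\Delta(x)|-\int\log|1-x/s|\,d\nu\leq\sum_je_j(x),\qquad e_j(x)=\int_{E_j}\log\frac{|x-s_j|}{|x-s|}\,d\nu .$$
Let $d_j$ be the distance from $x$ to $E_j$. If $d_j\leq|E_j|$, then $|x-s_j|\leq2|E_j|$, and $e_j\leq C$ by \eqref{A3}. Otherwise, expand $\log|x-s|$ about $s_j$. The linear term integrates to zero, so $e_j\leq|E_j|^2/(2d_j^2)$. In both cases,
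$$e_j(x)\leq C\,\frac{|E_j|^2}{(|E_j|+d_j)^2}.$$

{\it Step 3: summation}. Replacing $x$ by the nearest point of $\Delta$ can only increase this bound, so assume $x\in\Delta$. We sum over the intervals that meet $[x,\kappa]$; those to the left are treated in the same way. If $\nu([x,\kappa])\leq1$, there are at most two of them. Otherwise, choose $y$ with $\nu([x,y])=1$. All but at most three of the intervals lie in $[y,\kappa]$. For these, the Cauchy--Schwarz inequality gives $|E_j|^2\leq\int_{E_j}ds/\rho$, and $s-x\leq|E_j|+d_j$ on $E_j$. Their total contribution is therefore at most a constant times
$$\int_y^\kappa\frac{ds}{\rho(s)(s-x)^2}.$$
Put $B_i=[x,x+2^i(y-x)]\cap\Delta$, and consider the indices $i\geq1$ with $B_i\neq B_{i-1}$. On $B_i\setminus B_{i-1}$ we have $s-x\geq|B_i|/2$, and also $|B_i|\geq2^{i-1}|B_0|$. By \eqref{A12} and $\nu(B_0)=1$, the integral is at most
$$C\sum_i\frac1{\nu(B_i)}\leq C\sum_i\Big(\frac{|B_0|}{|B_i|}\Big)^{1/2}\leq C .$$
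Thus $\log|Q_\Delta(x)|\leq\int\log|1-x/s|\,d\nu+C$ for all real $x$.

{\it Step 4: the rescaling}. The measure $\nu$ exceeds the original one by $(N-m')\nu/N$, where $0\leq N-m'<1$. For $|x|\leq\kappa$ and $s\in\Delta$, we have $|1-x/s|\leq2\kappa/s\leq2|\Delta|/(s-s_0)$. By \eqref{A3} with $E=\Delta$, the excess contributes at most $C$ to $\int\log|1-x/s|\,d\nu$.
\end{proof}

\end{document}
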